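# The Backward Pass in Independent Component Analysis: Speed–Accuracy Limits for Small-Step Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariant algorithm of MacKay (1999) replaces a matrix inversion by one backward pass through the weights. This paper asks whether that pass can be removed, and what a second pass would gain. We consider on-line rules whose only state is the weight matrix, linearized about the solution for small step size. The $J$ sources share a regular, symmetric, non-Gaussian density with exponentially bounded tails. A rule is charged its mean square error times its relaxation time, relative to the smallest possible product.

First, without a backward pass the cost is of order $\kappa^2$ for the worst mixture of condition number $\kappa$, when $J\ge5$. This holds even if the rule uses arbitrary functions of all the outputs and is tuned to the mixture. For an orthogonal mixture with one quiet source, the exact orders for $J=3$ and $J=4$ are $\kappa^{4/3}$ and $\kappa^2/\sqrt{\log\kappa}$.

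Second, for rules that treat all outputs alike, we find the exact constant as $J\to\infty$ with $\kappa$ bounded. For such rules, feedback through fixed weights cannot replace the backward pass when $J\ge6$.

Third, among covariant rules with $J\ge4$, the optimum needs exactly two passes. We find the best one-pass rule that treats all outputs alike, as $J\to\infty$. It is within 5% of the optimum, whereas MacKay's rule can lose a factor approaching two.

## 1 Local rules for blind separation

A separating network receives mixtures $\mathbf x=\mathbf V\mathbf s$ of $J$ independent sources, with $\mathbf V$ square and invertible. It computes $\mathbf a=\mathbf W\mathbf x$ and adjusts $\mathbf W$ towards $\mathbf V^{-1}$. The rule of Bell and Sejnowski (1995) does this with the help of a matrix inverse. The covariant rule (Amari *et al.* 1996; MacKay 1999) is

$$\Delta\mathbf W=\eta\left[\mathbf W-\psi(\mathbf a)(\mathbf W^{\mathsf T}\mathbf a)^{\mathsf T}\right],\tag{1}$$

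where the nonlinearity $\psi$ acts on each component. Its behaviour near the solution does not depend on $\mathbf V$, a property studied in general by Cardoso and Laheld (1996). MacKay pointed out that it is local once the network has made one *backward pass*, computing $\mathbf W^{\mathsf T}\mathbf a$.

Several later designs avoid this pass. Linsker (1997) and Bahroun *et al.* (2021) use lateral connections. Isomura and Toyoizumi (2016) multiply a Hebbian term by a signal broadcast to all synapses. In supervised learning, Lillicrap *et al.* (2016) send the backward signal through fixed weights.

The sensitivity of particular gradient rules to the spectrum of their input is classical (Widrow and Walach 1984). Baldi and Sadowski (2016) compare the information carried by different feedback schemes, and Sharan *et al.* (2019) prove lower bounds for regression with limited memory. We know of no earlier bound on the performance of *all* separation rules with a given number of backward passes.

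The paper has three main parts, which follow the definitions of section 2. Section 3 bounds every rule that has no backward pass. Section 4 finds the exact cost in large networks and treats fixed feedback weights. Section 5 determines how far (1) can be improved with one pass and with two.

## 2 Speed and accuracy of a learning rule

### 2.1 The sources

Throughout, the sources have a common density $p$ that is even, positive, locally Lipschitz, non-Gaussian and of unit variance. We assume that $p(s)\le Ce^{-c|s|}$ and that $\psi=-p'/p$ grows at most polynomially. The $1/\cosh$ and biexponential densities qualify after rescaling. The letters $c,C$ denote positive constants that may change from line to line.

Integration by parts gives $\mathbb E\,s\psi(s)=1$. Define

$$F=\mathbb E\psi^2,\qquad \delta=F-1,\qquad \omega=\sqrt{\frac{F-1}{F+1}},\qquad F_0=\mathbb E(s\psi-1)^2,\qquad \rho(s)=\psi(s)-s .$$

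Then $\mathbb E\,s\rho=0$ and $\mathbb E\rho^2=\mathbb E\rho\psi=\delta$. Both $\delta$ and $F_0$ are positive. We abbreviate $\psi(s_i)$ to $\psi_i$.

### 2.2 The rules

We consider rules

$$\Delta\mathbf W=-\eta\left[\boldsymbol\Lambda(\mathbf a)\mathbf W+\mathbf H(\mathbf a)\mathbf B\right],\qquad \mathbb E\boldsymbol\Lambda(\mathbf s)=\mathbb E\mathbf H(\mathbf s)=0.\tag{2}$$

Here $\boldsymbol\Lambda=\operatorname{diag}(\lambda_i)$, and the entries of $\boldsymbol\Lambda$ and $\mathbf H$ are any measurable functions of polynomial growth. The invertible *feedback matrix* $\mathbf B$ is constant or a smooth function of $\mathbf W$. Two cases matter most.

1. A **forward-only rule** has the form
$$\Delta W_{ij}=-\eta\left[c_i(\mathbf a)x_j+\lambda_i(\mathbf a)W_{ij}\right].\tag{3}$$
This is (2) with $\mathbf H=\mathbf c(\mathbf a)\mathbf a^{\mathsf T}$ and $\mathbf B=\mathbf W^{-\mathsf T}$. The rule of Isomura and Toyoizumi has this form.

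2. A **covariant rule with $r$ passes** has $\mathbf B=\mathbf W$ and $\boldsymbol\Lambda=0$, and each $\mathbf H(\mathbf a)$ is a diagonal matrix plus a matrix of rank at most $r$. Each term $\mathbf f\mathbf g^{\mathsf T}$ costs one backward pass $\mathbf W^{\mathsf T}\mathbf g$.

For a forward-only rule, the zero-mean conditions say that the rule is blind. Indeed, $\mathbf V^{-1}$ is stationary for (3) exactly when $\mathbf V^{\mathsf T}\mathbf V\,\mathbb E[c_i\mathbf s]+\mathbb E[\lambda_i]\mathbf e_i=0$ for all $i$. If this holds on an open set of mixtures, both expectations vanish. Subject to this requirement, the functions may be tuned to the mixture at which we evaluate the rule.

A rule is **symmetric** if $\mathbf H(\boldsymbol\Pi\mathbf a)=\boldsymbol\Pi\mathbf H(\mathbf a)\boldsymbol\Pi^{\mathsf T}$ for every signed permutation matrix $\boldsymbol\Pi$, and likewise for $\boldsymbol\Lambda$. Such a rule is indifferent to the order and signs of its outputs.

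### 2.3 The cost of a rule

We regard $J\times J$ matrices as vectors with $J^2$ components. Write $\mathbf{WV}=\mathbf I+\mathbf E$. At $\mathbf E=0$ the change in $\mathbf E$ is $-\eta\mathbf h$, where

$$\mathbf h=\boldsymbol\Lambda(\mathbf s)+\mathbf H(\mathbf s)\mathbf S,\qquad \mathbf S=\mathbf{BV}\ \text{ evaluated at }\mathbf W=\mathbf V^{-1}.$$

For covariant rules $\mathbf S=\mathbf I$. For forward-only rules $\mathbf S=\boldsymbol\Sigma\equiv\mathbf V^{\mathsf T}\mathbf V$.

The gradient at $\mathbf E=0$ of the log density of $\mathbf a=(\mathbf I+\mathbf E)\mathbf s$ is $\boldsymbol\ell=\psi(\mathbf s)\mathbf s^{\mathsf T}-\mathbf I$. Define the $J^2\times J^2$ matrices

$$\mathbf A=\mathbb E[\mathbf h\boldsymbol\ell^{\mathsf T}],\qquad \mathbf Q=\mathbb E[\mathbf h\mathbf h^{\mathsf T}],\qquad \mathcal I=\mathbb E[\boldsymbol\ell\boldsymbol\ell^{\mathsf T}].$$

The tail assumptions allow differentiation under the integral. Since the means in (2) vanish, the mean change in $\mathbf E$ is $-\eta\mathbf{AE}$ to first order.

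The Fisher information $\mathcal I$ has eigenvalue $F_0$ on diagonal matrices, $F+1$ on symmetric matrices with zero diagonal, and $F-1$ on antisymmetric matrices. Hence

$$K\equiv\operatorname{tr}\mathcal I^{-1/2}=\frac{J(J-1)}2\,\frac{1+\omega}{\sqrt\delta}+\frac J{\sqrt{F_0}}.\tag{4}$$

Call the rule stable if all eigenvalues of $\mathbf A$ have positive real part. In that case

$$\mathcal L(\mathbf N)=\int_0^\infty e^{-t\mathbf A}\mathbf Ne^{-t\mathbf A^{\mathsf T}}dt$$

is the unique solution $\mathbf X$ of $\mathbf{AX}+\mathbf{XA}^{\mathsf T}=\mathbf N$. We define

$$\mu=\operatorname{tr}\mathcal L(\mathbf Q),\qquad \tau=\operatorname{tr}\mathcal L(\mathbf I),\qquad \Gamma=\frac{4\mu\tau}{K^2}.\tag{5}$$

An unstable rule has $\Gamma=\infty$. All our theorems concern $\Gamma$.

These are the usual quantities of small-step analysis (Benveniste *et al.* 1990). To leading order in $\eta$, the linearized rule has mean square error $\eta\mu$. Its relaxation time, measured by the integrated squared response summed over all directions, is $\tau/\eta$. Thus $\Gamma$ does not depend on $\eta$, and it compares the speeds of rules run at equal accuracy.

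The cost also governs tracking. If drift of the mixture adds white noise of variance $\nu^2$ to each entry of $\mathbf E$, the error is $\eta\mu+\nu^2\tau/\eta$. Its minimum over $\eta$ is $\nu K\sqrt\Gamma$.

### 2.4 The unconstrained optimum

Multiplying $\mathbf h$ by a positive constant, we may arrange that $\mu=\tau$. We then call the rule *balanced*, and $\mathbf P=\mathcal L(\mathbf Q+\mathbf I)$ satisfies

$$\mathbf{AP}+\mathbf{PA}^{\mathsf T}=\mathbf Q+\mathbf I,\qquad \operatorname{tr}\mathbf P=K\sqrt\Gamma.\tag{6}$$

Without balancing, $\operatorname{tr}\mathbf P\ge K\sqrt\Gamma$. The first assertion below is the familiar optimality of the Kalman gain.

**Lemma 1** *Every rule has $\Gamma\ge1$, with equality for $\mathbf h^*=\mathcal I^{-1/2}\boldsymbol\ell$. If $J$ is fixed and $\Gamma\to1$ along a sequence of balanced rules, then $\mathbf h\to\mathbf h^*$ in mean square.*

**Proof:** Let $\mathbf N=\mathbb E(\mathbf h-\mathbf h^*)(\mathbf h-\mathbf h^*)^{\mathsf T}$. Expanding $\mathbf N$ and using (6) gives $\mathbf P-\mathcal I^{-1/2}=\mathcal L(\mathbf N)\succeq0$, which proves the first assertion. Since $\mathbf A=\mathcal I^{1/2}+\mathbb E(\mathbf h-\mathbf h^*)\boldsymbol\ell^{\mathsf T}$, we also have

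$$\operatorname{tr}\mathbf N\le2\|\mathbf A\|\operatorname{tr}\mathcal L(\mathbf N)\le2\|\mathcal I\|^{1/2}\left(1+\sqrt{\operatorname{tr}\mathbf N}\right)K(\sqrt\Gamma-1).$$

So $\operatorname{tr}\mathbf N\to0$ as $\Gamma\to1$. ∎

For an invertible matrix $\mathbf S$ with singular values $\sigma_1\ge\dots\ge\sigma_J$, we use two averaged condition numbers:

$$\chi(\mathbf S)=\frac1{J^2}\sum_{j}\sigma_j\sum_{j}\sigma_j^{-1},\qquad \chi^-(\mathbf S)=\frac1{J^2}\sum_{j\ge3}\sigma_j\sum_{j\le J-2}\sigma_j^{-1}.$$

If $\mathbf V$ has condition number $\kappa$, then $\chi(\boldsymbol\Sigma)\le\kappa^2$.

## 3 Learning without a backward pass

A rule of the form (3) has considerable freedom. It can, for example, wait for a moment when the loud sources are almost silent and then take a very large step. The next theorem measures how much this freedom is worth.

**Theorem 1** *Let $J\ge3$ and let the sources be as in section 2.1. In (a) and (b), constants depend only on $p$ and $J$.*

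*(a) Delete any one row of $\boldsymbol\Sigma$. Let $\gamma_1\ge\dots\ge\gamma_{J-1}$ be the singular values of the remaining matrix, and put $R_k=\gamma_k/\gamma_{J-1}$. Every forward-only rule satisfies*

$$\Gamma\ge cR_1^{2/3},\qquad \Gamma\ge\frac{cR_2}{\sqrt{\log(eR_2)}}\ \ (J\ge4),\qquad \Gamma\ge cR_3\ \ (J\ge5).$$

*(b) If $\boldsymbol\Sigma=\operatorname{diag}(1,\dots,1,\kappa^{-2})$ with $\kappa\ge2$, the infimum of $\Gamma$ over forward-only rules is, up to constant factors,*

$$\kappa^{4/3}\ \ (J=3),\qquad \frac{\kappa^2}{\sqrt{\log\kappa}}\ \ (J=4),\qquad \kappa^2\ \ (J\ge5).$$

*(c) There is a symmetric forward-only rule, independent of $\mathbf V$, with $\Gamma\le C\chi(\boldsymbol\Sigma)$ for every $\mathbf V$. Here $C$ depends only on $p$.*

Comment: for $J\ge5$, parts (b) and (c) show that the worst mixture of condition number $\kappa$ costs order $\kappa^2$. The obstruction is not confined to special mixtures. By interlacing, (a) gives $\Gamma\ge c\,\sigma_4(\boldsymbol\Sigma)/\sigma_{J-1}(\boldsymbol\Sigma)$ for every $\mathbf V$ when $J\ge5$.

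### 3.1 Proof

We first eliminate the rule from (6) by completing a square, and then choose a metric that makes the resulting inequality strong. Two constructions finish the proof.

#### 3.1.1 The rule can be eliminated

Take a stable, balanced rule, and let $i$ be the deleted row. Write $\mathbf G$ for $\boldsymbol\Sigma$ without that row, and put $\mathbf g=\mathbf{Gs}$. The off-diagonal entries in row $i$ of $\mathbf h$ form the vector $c_i(\mathbf s)\mathbf g$. Let $\mathbf d$ denote the same entries of $\mathbf P\boldsymbol\ell$.

Let $\mathbf M\ne0$ be positive semidefinite on these $J-1$ coordinates, extended by zero to the others. Multiplying (6) by $\mathbf M$ and taking the trace gives

$$\operatorname{tr}\mathbf M=\mathbb E\left[2c_i\,\mathbf g^{\mathsf T}\mathbf{Md}-c_i^2\,\mathbf g^{\mathsf T}\mathbf{Mg}\right]\le\mathbb E\frac{(\mathbf g^{\mathsf T}\mathbf{Md})^2}{\mathbf g^{\mathsf T}\mathbf{Mg}}.$$

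Now $|\mathbf d|\le K\sqrt\Gamma\,|\boldsymbol\ell|$, and $|\boldsymbol\ell|^2\prod_jp(s_j)\le Ce^{-c|\mathbf s|}$. Therefore

$$\operatorname{tr}\mathbf M\le C\,\Gamma\int d^J\mathbf s\;e^{-c|\mathbf s|}\,\frac{|\mathbf{Mg}|^2}{\mathbf g^{\mathsf T}\mathbf{Mg}}.\tag{7}$$

#### 3.1.2 Choice of the metric

Put $n=J-1$. In the singular bases of $\mathbf G$ we have $g_j=\gamma_jz_j$, where $\mathbf z$ is an orthogonal transform of $\mathbf s$. Fix $k\le\min(3,n-1)$ and $0<\zeta\le1$. Take $\mathbf M$ diagonal, with

$$M_{nn}=1,\qquad M_{jj}=\frac{\gamma_n^2}{\zeta\gamma_j^2}\quad(j\le k),$$

and all other entries zero. With $\mathbf y=(z_1,\dots,z_k)$,

$$\frac{|\mathbf{Mg}|^2}{\mathbf g^{\mathsf T}\mathbf{Mg}}\le\frac1{\zeta R_k^2}+\frac{\zeta z_n^2}{|\mathbf y|^2+\zeta z_n^2}\le\frac1{\zeta R_k^2}+(1+z_n^2)\frac{\zeta}{|\mathbf y|^2+\zeta}.$$

We substitute in (7), use $\operatorname{tr}\mathbf M\ge1$, and integrate out the coordinates other than $\mathbf y$:

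$$\frac1\Gamma\le C\left[\frac1{\zeta R_k^2}+\zeta\int d^k\mathbf y\,\frac{e^{-c|\mathbf y|}}{|\mathbf y|^2+\zeta}\right].$$

For $k=1,2,3$, the second term is at most $C\sqrt\zeta$, $C\zeta\log(e/\zeta)$ and $C\zeta$ respectively. The corresponding choices

$$\zeta=R_1^{-4/3},\qquad \zeta=\frac1{R_2\sqrt{\log(eR_2)}},\qquad \zeta=\frac1{R_3}$$

prove (a). For the lower bounds in (b), delete the first row and take $k=\min(3,J-2)$, so that $R_k=\kappa^2$.

#### 3.1.3 Waiting for silence attains the bounds

Let $\epsilon=\kappa^{-2}$, and let $\sigma_j$ be the diagonal entries of the matrix $\boldsymbol\Sigma$ in (b). Take

$$c_i=\rho(a_i)q_i(\mathbf a),\qquad \lambda_i=a_i\psi(a_i)-1-\sigma_ic_ia_i,$$

where $q_i$ is positive, bounded, even in each coordinate and independent of $a_i$. The zero-mean conditions hold. We have $h_{ii}=\ell_{ii}$, and $h_{ij}=\sigma_j\rho(s_i)q_is_j$ for $j\ne i$.

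By parity, $h_{ij}$ can correlate only with $\ell_{ij}$ and $\ell_{ji}$. The second correlation vanishes because $\mathbb E\,s\rho=0$. So $\mathbf A$ is diagonal with positive entries. The diagonal entries of $\mathbf P=\mathcal L(\mathbf Q+\mathbf I)$ are $(1+F_0)/(2F_0)$ and

$$P_{ij,ij}=\frac{1+\delta\sigma_j^2\,\mathbb E[q_i^2s_j^2]}{2\delta\sigma_j\,\mathbb E[q_is_j^2]}\qquad(j\ne i).\tag{8}$$

Set $q_J=1$. For $i<J$, let $q_i=q(\mathbf y)$, where $\mathbf y$ consists of the $J-2$ coordinates other than $i$ and $J$. Suppose that, for some $m\ge1$,

$$q\ge m,\qquad \mathbb E[q^2|\mathbf y|^2]\le Cm^2,\qquad \epsilon\,\mathbb Eq\ge c/m,\qquad \epsilon^2\,\mathbb Eq^2\le C.\tag{9}$$

Then every entry (8) is at most $Cm$, and so $\Gamma\le Cm^2$. The density of $\mathbf y$ is bounded above and below on the unit ball, so the following choices satisfy (9).

1. For $J=3$, take $m=\epsilon^{-1/3}$ and $q=m+m^4\,\mathbb 1(|y|<m^{-2})$. The three expectations in (9) have orders $m^2$, $m^2$ and $m^6$.

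2. For $J=4$, put $L=\log(1/\epsilon)$ and $m^2=1/(\epsilon\sqrt L)$. Take
$$q=m+\frac m{\sqrt L\,|\mathbf y|^2}\,\mathbb 1\left(\sqrt\epsilon<|\mathbf y|<1\right).$$
Then $\mathbb E[q^2|\mathbf y|^2]\le Cm^2$, $\mathbb Eq\ge cm\sqrt L$ and $\mathbb Eq^2\le Cm^2/\epsilon$.

3. For $J\ge5$, take $q=m=\kappa$.

This proves (b).

#### 3.1.4 One rule serves for all mixtures

The odd functions $s$, $\psi$ and $s^2\psi$ are linearly independent in $L^2(p)$. A relation involving $s^2\psi$ would force $\psi\to0$ at infinity, contradicting the exponential bound on $p$. A relation between $s$ and $\psi$ alone would make $p$ Gaussian. Their span therefore contains a function $\phi$ with

$$\mathbb E\,s\phi=0,\qquad \mathbb E\,\phi\psi=\mathbb E\,s^2\phi\psi=1.$$

Take $c_i=\phi(a_i)$ and $\lambda_i=0$. Then $\mathbf A$ is block diagonal, with one block equal to $\boldsymbol\Sigma$ for each row. The $i$th diagonal block of $\mathbf Q$ is $\boldsymbol\Sigma\mathbf D_i\boldsymbol\Sigma$, where $\mathbf D_i=\mathbb E[\phi(s_i)^2\mathbf{ss}^{\mathsf T}]\preceq C\mathbf I$. Hence $\tau=\tfrac12J\operatorname{tr}\boldsymbol\Sigma^{-1}$ and $\mu\le CJ\operatorname{tr}\boldsymbol\Sigma$. Since $K\ge cJ^2$, part (c) follows. ∎

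## 4 Large networks and fixed feedback weights

For symmetric rules we can give bounds that are uniform in $J$, and identify the constant.

**Theorem 2** *Let $J\ge6$ and let the sources be as in section 2.1. The constant $c$ depends only on $p$.*

*(a) Every symmetric rule (2) has $\Gamma\ge c\,\chi^-(\mathbf S)$. In particular, for each fixed feedback matrix $\mathbf B$ and each $\kappa\ge1$, there is a mixture of condition number $\kappa$ on which every symmetric rule using $\mathbf B$ has $\Gamma\ge c\kappa$.*

*(b) As $J\to\infty$, uniformly over all mixtures and all symmetric forward-only rules,*

$$\Gamma\ge\left[\frac4{(1+\omega)^2}-o(1)\right]\chi^-(\boldsymbol\Sigma).$$

*(c) Fix $\kappa$. Uniformly over mixtures of condition number at most $\kappa$, the infimum of $\Gamma$ over symmetric forward-only rules is*

$$\left[\frac4{(1+\omega)^2}+o(1)\right]\chi(\boldsymbol\Sigma).$$

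Comment: part (a) allows any number of passes through $\mathbf B$. To keep the cost bounded, the feedback weights must themselves approximately spherize the data, in the sense that $\chi^-(\mathbf{BV})$ stays bounded. Part (c) shows that a blind forward-only rule loses a constant factor even when the data happen to be perfectly spherized.

### 4.1 Proof

#### 4.1.1 Three numbers control a symmetric rule

Put

$$b_1=\mathbb E[H_{12}\ell_{12}],\qquad b_2=\mathbb E[H_{12}\ell_{21}],\qquad v=\mathbb EH_{12}^2,\qquad b=|b_1|+|b_2|.$$

For $i\ne j$, symmetry makes $H_{ij}$ uncorrelated with $H_{kl}$ and with $\ell_{kl}$ unless $\{k,l\}=\{i,j\}$. If $\mathbf X$ is the off-diagonal part of $\mathbf H(\mathbf s)$, the $J^2\times J^2$ matrix $\mathbb E[\mathbf X\boldsymbol\ell^{\mathsf T}]$ therefore has norm $b$.

Written as a column, row $i$ of $\mathbf h$ is

$$\mathbf h_i=\mathbf S^{\mathsf T}\mathbf X_i+H_{ii}\mathbf S^{\mathsf T}\mathbf e_i+\lambda_i\mathbf e_i.$$

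Let $\mathbf T_i$ be the orthogonal projection onto a $(J-2)$-dimensional subspace perpendicular to $\mathbf e_i$ and $\mathbf S^{\mathsf T}\mathbf e_i$. Put $\mathbf G_i=\mathbf T_i\mathbf S^{\mathsf T}$, so that $\mathbf T_i\mathbf h_i=\mathbf G_i\mathbf X_i$. The nonzero singular values $\gamma_{ij}$ of $\mathbf G_i$ interlace those of $\mathbf S$: $\sigma_{j+2}\le\gamma_{ij}\le\sigma_j$.

Let $\mathbf M$ be block diagonal, with block $\mathbf M_i=(\mathbf G_i\mathbf G_i^{\mathsf T})^{-1/2}$ on the range of $\mathbf T_i$ and zero on its orthogonal complement. Each $\mathbf M_i\mathbf G_i$ has norm one, so $\|\mathbf{MA}\|\le b$. Since $\mathbf G_i\mathbf e_i=0$ and $\mathbb E\mathbf X_i\mathbf X_i^{\mathsf T}=v(\mathbf I-\mathbf e_i\mathbf e_i^{\mathsf T})$,

$$\operatorname{tr}(\mathbf{MQ})=v\sum_{i,j}\gamma_{ij},\qquad \operatorname{tr}\mathbf M=\sum_{i,j}\gamma_{ij}^{-1}.$$

For a stable rule and any $\mathbf N\succeq0$,

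$$\operatorname{tr}(\mathbf{MN})=2\operatorname{tr}\left(\mathbf{MA}\mathcal L(\mathbf N)\right)\le2b\operatorname{tr}\mathcal L(\mathbf N).$$

Taking $\mathbf N=\mathbf I$ shows that $b>0$. Multiplying the inequalities for $\mathbf N=\mathbf I$ and $\mathbf N=\mathbf Q$ gives

$$\Gamma\ge\frac{J^4}{K^2}\,\frac v{b^2}\,\chi^-(\mathbf S).\tag{10}$$

By Cauchy–Schwarz, $b^2=\max_\pm\left(\mathbb E[H_{12}(\ell_{12}\pm\ell_{21})]\right)^2\le2(F+1)v$. Together with $K\le CJ^2$, this proves the first assertion of (a).

For the second, let $k=\lfloor J/2\rfloor$. Let the columns of $\mathbf V$ be the right singular vectors of $\mathbf B$, in decreasing order of singular value, with all but the first $k$ divided by $\kappa$. Then

$$\chi^-(\mathbf{BV})\ge\frac{(k-2)(J-2-k)}{J^2}\,\kappa\ge\frac\kappa{36}.$$

#### 4.1.2 A blind Hebbian term has information $F-1$

For a forward-only rule, $H_{12}=c_1s_2$ and $\mathbb E[c_1s_1]=0$. Let $Z$ and $Z'$ be the averages over $j\ge2$ of $s_j^2$ and $s_j\psi_j$ respectively. By symmetry,

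$$v=\mathbb E[c_1^2Z],\qquad b_1=\mathbb E[c_1(\psi_1Z-s_1)],\qquad b_2=\mathbb E[c_1s_1(Z'-1)].$$

Cauchy–Schwarz with weight $Z$ gives

$$b_1^2\le v\left(F-2+\mathbb EZ^{-1}\right),\qquad b_2^2\le v\,\mathbb E\frac{(Z'-1)^2}Z.$$

Both $Z$ and $Z'$ tend to 1 in $L^4$. By Jensen's inequality, $\mathbb EZ^{-2}$ is at most its value for an average of five squares, which is finite because $p$ is bounded. So $\mathbb EZ^{-1}\to1$ and $\mathbb E[(Z'-1)^2/Z]\to0$. Hence $b^2\le(\delta+o(1))v$, and (4) and (10) give (b).

#### 4.1.3 A rule with no broadcast signal is best

For bounded $\kappa$ we have $\chi^-/\chi\to1$, so only the upper bound in (c) remains. A rescaling of $\mathbf V$ can be absorbed in $\mathbf c$, so assume $\|\mathbf V\|=1$. Take

$$c_i=\rho(a_i),\qquad \lambda_i=\beta\,(a_i\psi(a_i)-1).$$

The constant $F-1$ associated with this choice also governs the best one-unit estimator (Hyvärinen 1997).

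The matrix $\mathbf A$ is block diagonal over rows, with blocks

$$\mathbf A_i=\delta\boldsymbol\Sigma+\left(\mathbb E[s^2\rho\psi]-\delta\right)\boldsymbol\Sigma\mathbf e_i\mathbf e_i^{\mathsf T}+\beta F_0\,\mathbf e_i\mathbf e_i^{\mathsf T}.$$

For $\beta$ large enough, depending only on $p$ and $\kappa$, we have $\mathbf A_i+\mathbf A_i^{\mathsf T}\succeq\delta\kappa^{-2}\mathbf I$. The $i$th diagonal block of $\mathbf Q$ is $\delta\boldsymbol\Sigma^2$ plus a matrix of rank at most two and bounded norm. The diagonal blocks of $\mathcal L(\mathbf Q)$ and $\mathcal L(\mathbf I)$ therefore have norms bounded independently of $J$.

Multiply the Lyapunov equation of each block by $\boldsymbol\Sigma^{-1}$ and take the trace. The terms of bounded rank contribute $O(1)$, so

$$\mu=\frac J2\left[\operatorname{tr}\boldsymbol\Sigma+O(1)\right],\qquad \tau=\frac J{2\delta}\left[\operatorname{tr}\boldsymbol\Sigma^{-1}+O(1)\right].$$

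Both traces are of order $J$, and substitution in (5) proves (c). ∎

## 5 One backward pass, or two

The cost of a covariant rule does not depend on the mixture. The second-order rule of Amari *et al.* (1997) and the rule of Cardoso and Laheld (1996) contain both $\psi(\mathbf a)\mathbf a^{\mathsf T}$ and its transpose. For identical sources they use two passes. We now determine what is lost by allowing only one.

For $0\le t<1$, define

$$\Gamma_F(t)=\frac{1+2\xi/\sqrt{1-t^2}+(1+t^2)\xi^2}{(1+\omega)^2},\qquad \xi=\frac{\sqrt{F-1}}{t+\sqrt F}.\tag{11}$$

Put $\theta_\pm=\tfrac12\left(\arccos F^{-1/2}\pm\arccos t\right)$ and

$$f(a)=a\cos\theta_++\frac{\rho(a)}{\sqrt\delta}\sin\theta_+,\qquad g(a)=a\cos\theta_-+\frac{\rho(a)}{\sqrt\delta}\sin\theta_-.$$

These functions define a symmetric covariant rule with one pass:

$$H_{ij}=f(a_i)g(a_j)\quad(i\ne j),\qquad H_{ii}=F^{-1/2}\left(a_i\psi(a_i)-1\right).\tag{12}$$

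At $t=F^{-1/2}$ this is rule (1), with the nonlinearity matched to the sources and $\eta$ rescaled. For other values of $t$, the signal $g(\mathbf a)$ sent backwards is nonlinear.

**Theorem 3** *Let the sources be as in section 2.1.*

*(a) There is a covariant rule with two passes and $\Gamma=1$. For each $J\ge4$, the infimum of $\Gamma$ over all covariant rules with one pass exceeds 1.*

*(b) As $J\to\infty$, the cost of (12) tends to $\Gamma_F(t)$. The infimum of $\Gamma$ over all symmetric covariant rules with one pass tends to $\min_t\Gamma_F(t)$.*

*(c) For every $F>1$,*

$$1<\min_t\Gamma_F(t)\le\Gamma_F\!\left(\frac1{2\sqrt F}\right)\le1+\frac5{108}.$$

*The limiting cost of the matched rule (1) is $2F/(F+\sqrt{F^2-1})$.*

Comment: the lower bound in (b) allows both factors of the rank-one term to depend on all the outputs. The best rule makes no use of this freedom.

### 5.1 Proof

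#### 5.1.1 The optimum has rank two

Off the diagonal, the optimal update of Lemma 1 is

$$h^*_{ij}=\frac{(1+\omega)\psi_is_j-(1-\omega)s_i\psi_j}{2\sqrt\delta},$$

which takes two passes. Its minor on rows $\{1,2\}$ and columns $\{3,4\}$ is a nonzero multiple of

$$(\psi_1s_2-s_1\psi_2)(\psi_3s_4-s_3\psi_4).$$

The two factors are independent, and each has mean square $2\delta$. So this minor is nonzero with positive probability. For a one-pass rule the same minor vanishes identically, and this property passes to limits in mean square. Lemma 1 now proves (a).

#### 5.1.2 A symmetric rule has two off-diagonal modes

For a symmetric covariant rule, $\mathbf A$ and $\mathbf Q$ preserve three subspaces: the diagonal matrices, the symmetric matrices with zero diagonal, and the antisymmetric matrices. On the last two they act as the scalars

$$A_\pm=\mathbb E[H_{12}(\ell_{12}\pm\ell_{21})],\qquad Q_\pm=\mathbb E[H_{12}(H_{12}\pm H_{21})].$$

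Stability requires $A_\pm>0$. Discarding the contribution of the diagonal matrices and using (4),

$$\Gamma\ge(1-o(1))\,\frac\delta{(1+\omega)^2}\left(\frac{Q_+}{A_+}+\frac{Q_-}{A_-}\right)\left(\frac1{A_+}+\frac1{A_-}\right).\tag{13}$$

For rule (12), the diagonal matrices contribute only $O(J)$ to $\mu$ and $\tau$, so (13) is an asymptotic equality. The functions $s$ and $\rho/\sqrt\delta$ are orthonormal, and $\psi=s+\rho$. The addition formulae for sine and cosine then give

$$A_+=t+\sqrt F,\qquad A_-=\sqrt{\delta(1-t^2)},\qquad Q_\pm=1\pm t^2.\tag{14}$$

Substitution in (13) yields (11). The function $\Gamma_F$ is continuous and diverges as $t\to1$, so it has a minimum.

#### 5.1.3 Every symmetric one-pass rule reduces to a plane

Take a sequence of stable symmetric one-pass rules with $J\to\infty$ and $\Gamma$ tending to a finite limit. Normalize them by $\mathbb EH_{12}^2=1$. Then $Q_++Q_-=2$ and the $A_\pm$ are bounded. By (13), the $A_\pm$ are also bounded away from zero.

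Let $\mathbf X$ be the off-diagonal part of $\mathbf H(\mathbf s)$. By symmetry,

$$A_\pm=\frac{\mathbb E\,\psi(\mathbf s)^{\mathsf T}(\mathbf X\pm\mathbf X^{\mathsf T})\mathbf s}{J(J-1)},\qquad Q_\pm=\frac{\mathbb E|\mathbf X\pm\mathbf X^{\mathsf T}|^2}{2J(J-1)},\tag{15}$$

where $|\cdot|$ is the Frobenius norm.

Apply Gram–Schmidt to $\mathbf s$ and $\psi(\mathbf s)$ to obtain a $J\times2$ matrix $\mathbf O$ with orthonormal columns. All moments of $s$ and $\psi$ are finite, and $\delta>0$. So, with probability tending to one, $\mathbf O$ exists and all its entries are at most $J^{-1/4}$ in magnitude. On this event put $\mathbf Y=\mathbf O^{\mathsf T}\mathbf{XO}/J$, and otherwise put $\mathbf Y=0$.

The matrix $\mathbf Y$ is nearly singular. On the same event,

$$J^2\det\mathbf Y=\sum_{i,j,k,l}(X_{ij}X_{kl}-X_{il}X_{kj})\,O_{i1}O_{j1}O_{k2}O_{l2}.$$

Terms with $\{i,k\}$ disjoint from $\{j,l\}$ vanish, because the rule has one pass. In the remaining terms, the first product is nonzero only if $i=l$ or $k=j$, and the second only if $i=j$ or $k=l$. By Cauchy–Schwarz, each of the four resulting sums of absolute values is at most

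$$J^{-1/2}\sum_i|\text{row }i\text{ of }\mathbf X|\;|\text{column }i\text{ of }\mathbf X|\le J^{-1/2}|\mathbf X|^2.$$

Since $\mathbb E|\mathbf X|^2\le J^2$, we obtain $\mathbb E|\det\mathbf Y|\le4J^{-1/2}$.

By the law of large numbers, $\mathbf O^{\mathsf T}\mathbf s/\sqrt J\to(1,0)$ and $\mathbf O^{\mathsf T}\psi(\mathbf s)/\sqrt J\to(1,\sqrt\delta)$ in probability. All moments of $|\mathbf s|/\sqrt J$ and $|\psi(\mathbf s)|/\sqrt J$ are bounded. Cauchy–Schwarz therefore lets us discard the exceptional event in (15) and substitute these limits:

$$A_+=\mathbb E\left[2Y_{11}+\sqrt\delta\,(Y_{12}+Y_{21})\right]+o(1),\qquad A_-=\sqrt\delta\;\mathbb E[Y_{21}-Y_{12}]+o(1).$$

Define nonnegative numbers $t,u,w$ by

$$t^2=\mathbb E(Y_{11}+Y_{22})^2,\qquad u^2=\mathbb E(Y_{21}-Y_{12})^2,$$

$$w^2=\mathbb E\left[(Y_{11}-Y_{22})^2+(Y_{12}+Y_{21})^2\right].$$

They are bounded, and $t^2+u^2-w^2=4\,\mathbb E\det\mathbf Y\to0$. Write $2Y_{11}=(Y_{11}+Y_{22})+(Y_{11}-Y_{22})$ and apply Cauchy–Schwarz. Since compression by $\mathbf O$ cannot increase a Frobenius norm, we find

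$$A_+\le t+\sqrt F\,w+o(1),\qquad A_-\le\sqrt\delta\,u+o(1),\qquad Q_+\ge t^2+w^2,\qquad Q_-\ge u^2.$$

Pass to a subsequence on which $t,u,w$ converge. In the limit $u>0$ and $w^2=t^2+u^2$. The right side of (13) increases with $Q_\pm$ and decreases with $A_\pm$. After substituting these bounds it is homogeneous of degree zero in $(t,u,w)$, so we may take $w=1$. This gives exactly the values (14). The limit of $\Gamma$ is therefore at least $\min_t\Gamma_F(t)$, proving (b).

#### 5.1.4 The loss is positive but below 5%

With the values (14), two applications of Cauchy–Schwarz give

$$\left(\frac{Q_+}{A_+}+\frac{Q_-}{A_-}\right)\left(\frac1{A_+}+\frac1{A_-}\right)\ge\left(\frac{\sqrt{1+t^2}}{t+\sqrt F}+\frac1{\sqrt\delta}\right)^2\ge\frac{(1+\omega)^2}\delta.$$

Equality in the first requires $t=0$, and in the second $t=F^{-1/2}$. So $\Gamma_F(t)>1$ for all $t$.

At $t=1/(2\sqrt F)$, direct calculation gives $\xi^2/(1-t^2)=\omega^2(1+\alpha_1)$ and $(1+t^2)\xi^2=\omega^2(1+\alpha_2)$, where

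$$\alpha_1=\frac{4F^2+1}{16F^3+12F^2-1},\qquad \alpha_2=\frac F{(2F+1)^2}.$$

Both are at most $10/(27(F+1))=\tfrac5{27}(1-\omega^2)$. For $\alpha_1$ this is the inequality $52F^3+12F^2\ge27F+37$, valid for $F\ge1$. For $\alpha_2$ it follows from $4F(F+1)\le(2F+1)^2$. Using $\sqrt{1+\alpha_1}\le1+\alpha_1/2$,

$$\Gamma_F(t)-1\le\frac{\omega\alpha_1+\omega^2\alpha_2}{(1+\omega)^2}\le\frac5{27}\,\omega(1-\omega)\le\frac5{108}.$$

Finally, setting $t=F^{-1/2}$ in (11) gives the stated cost of rule (1). ∎

### 5.2 Examples

The table evaluates the limiting costs of symmetric rules for two densities used by MacKay. The forward-only column assumes a bounded condition number.

| Source | $F$ | Best forward-only | Rule (1) | Best with one pass | Two passes |
|---|---|---|---|---|---|
| nearly Gaussian | $\to1$ | $4\,\chi(\boldsymbol\Sigma)$ | 2 | 1 | 1 |
| $1/\cosh$ | $\pi^2/8$ | $2.28\,\chi(\boldsymbol\Sigma)$ | 1.26 | 1.03 | 1 |
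| biexponential | 2 | $1.61\,\chi(\boldsymbol\Sigma)$ | 1.07 | 1.02 | 1 |

### 5.3 Comments

1. The first backward pass removes a loss that grows without bound with the condition number. In a large network of identical sources, all further passes together recover less than 5%.

2. The results concern the neighbourhood of the solution. They do not bound the time taken to reach it from a distant start. Rules with further state, such as averaged copies of the weights, lateral weights or extra layers, are outside the class (2).

3. For $J=3$ and $J=4$, Theorem 1 is sharp for the mixtures in part (b). The worst case over all mixtures lies between those rates and $\kappa^2$, and we have not determined it. Nor have we determined whether a rule that breaks the symmetry between outputs can improve on the constant in Theorem 3(b).
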